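# Counting the Errors of Local Consistency in the Dipole Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moratz, Lücke and Mossakowski proved that the dipole calculus $\mathcal{DRA}_{fp}$ has strong composition, yet algebraic closure does not decide its consistency problem. They proposed to assess such approximations quantitatively. We do this by counting the scenarios on $n$ labelled dipoles that a method accepts. Only $2^{\Theta(n\log n)}$ scenarios are consistent in the real plane, whereas algebraic closure accepts $50^{n^2/6+o(n^2)}$. Checking all sub-scenarios on $k$ variables accepts $2^{\Theta(n^{4/3})}$ for each $k$ from 4 to 17.

Our main lower bound limits further improvement by local reasoning. For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, constraint propagation on $n^c$ variables at a time accepts at least $2^{n^{6/5-\varepsilon}}$ scenarios. This holds even if the derived constraints may be arbitrary relations between real dipoles. We also show that almost no algebraically closed scenario of the coarser calculus $\mathcal{DRA}_f$ has an algebraically closed refinement in $\mathcal{DRA}_{fp}$.

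## 1 Introduction

Qualitative spatial reasoning describes a scene by finitely many relations between its objects. Inference is usually local: the relations among a few objects are compared with a table of geometrically possible configurations. A description can pass all these comparisons without describing any scene. The quality of a local method depends on how often this happens.

We study this question for oriented line segments, or *dipoles*. Their relations go back to Schlieder [20] and to Moratz, Renz and Wolter [17]. Moratz, Lücke and Mossakowski [16] computed the composition tables of the calculus $\mathcal{DRA}_f$ and of its refinement $\mathcal{DRA}_{fp}$ by parallelism. They proved that the latter has strong composition, and they gave algebraically closed but inconsistent scenarios for both. Their conclusion asks for quantitative measures of the quality of such approximations.

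Exact reasoning about relative directions is NP-hard [22], and indeed complete for the existential theory of the reals [14]. For orientations of point triples, there are arbitrarily large minimal non-realizable configurations [3]. These results do not say how many impossible dipole scenes a local method admits, or how much is gained by making the method stronger. We obtain the following counts for $\mathcal{DRA}_{fp}$ scenarios on $n$ labelled variables.

| Test | Accepted scenarios | Statement |
|---|---|---|
| algebraic closure | $50^{n^2/6+o(n^2)}$ | Thm. 8 |
| all sub-scenarios on $k$ variables, $4\le k\le17$ | $2^{\Theta(n^{4/3})}$ | Thm. 18 |
| sub-scenarios or propagation on $k$ variables, $4\le k\le n^{c(\varepsilon)}$, $n$ large | between $2^{n^{6/5-\varepsilon}}$ and $2^{O(n^{4/3})}$ | Thms. 15, 22 |
| consistency (a standard count) | $2^{\Theta(n\log n)}$ | Prop. 3 |

Separating geometric from combinatorial configurations by counting is an idea of Goodman and Pollack [8]. There are $2^{\Theta(n\log n)}$ combinatorial types of arrangements of $n$ lines, but $2^{\Theta(n^2)}$ of $n$ pseudolines [11]. The second count does not transfer to dipoles, because a scenario does not record the full order of the crossings along a line.

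The construction closest to ours is that of Fox, Pach and Suk [7]. They obtain $2^{\Omega(n^{4/3})}$ intersection graphs of pseudo-segments by bending lines around the points of a grid. We resolve incidences in the same way, but we must keep every small part realizable by *straight* lines, in a manner that withstands propagation. Other borrowed techniques are credited where they are used.

Section 2 introduces scenarios and the two forms of local reasoning. Section 3 counts the algebraically closed scenarios, and Section 4 shows the effect of a fourth variable. Section 5 contains the lower bounds for stronger methods. In Section 6 we apply the counts to compare $\mathcal{DRA}_f$ with $\mathcal{DRA}_{fp}$. We close with a summary and the questions left open.

## 2 Dipole Scenarios and Local Consistency

In this section we recall the dipole relations and define the quantities to be counted. Logarithms have base 2.

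### 2.1 Base Relations and Scenarios

A dipole $A$ is a pair of distinct points $\mathbf s_A,\mathbf e_A\in\mathbb R^2$. Its direction is $d_A=\mathbf e_A-\mathbf s_A$, and its *carrier* is the line through both points. A point lies left of $A$, right of $A$, or in one of five positions on the carrier. We number these positions $1,\dots,5$: behind $A$, at its start, inside it, at its end, and in front of it.

A base relation of $\mathcal{DRA}_f$ gives the position of each endpoint of either dipole relative to the other dipole. A base relation of $\mathcal{DRA}_{fp}$ also gives the qualitative angle. This is the sign of $\det(d_A,d_B)$ if the determinant is nonzero, and otherwise "parallel" or "anti-parallel". There are 80 such relations [16]. Until Section 6 we work in $\mathcal{DRA}_{fp}$.

A relation is *crossing* if the carriers meet in exactly one point. In that case let $\epsilon_{AB}=\operatorname{sgn}\det(d_A,d_B)$, and let $x_{AB}\in\{1,\dots,5\}$ be the position of the intersection point relative to $A$. Given $\epsilon_{AB}$, the value $x_{AB}$ determines whether each endpoint of $A$ is left of, on, or right of the carrier of $B$, and conversely. Hence the crossing base relations correspond to the 50 triples $(\epsilon_{AB},x_{AB},x_{BA})$.

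A *scenario* assigns a base relation to every pair $i<j$ of variables from $\{1,\dots,n\}$, and its converse to $(j,i)$. A *solution* assigns dipoles to the variables so that all these relations hold. A scenario with a solution is *consistent*. Let $N_\infty(n)$ be the number of consistent scenarios.

### 2.2 Two Forms of Local Reasoning

**Definition 1.** A scenario is *$k$-closed* if its restriction to any set of at most $k$ variables is consistent. Let $N_k(n)$ be the number of $k$-closed scenarios.

By the definition of the composition table, a scenario is 3-closed exactly if it is algebraically closed. Larger $k$ corresponds to a complete table of the configurations of $k$ dipoles. The next test is stronger, because it passes information between different sets of variables. It is the usual $k$-consistency procedure [12], run over the real dipoles.

**Definition 2.** Given a scenario, let $H_0$ be the set of solutions of its restrictions to at most $k$ variables. Let $H_{r+1}$ consist of those $f\in H_r$ with the following property: for every restriction $g$ of $f$ to fewer than $k$ variables and every variable $z$, some member of $H_r$ with domain $\operatorname{dom}(g)\cup\{z\}$ extends $g$. The scenario *survives $k$-propagation* if $H_r\neq\emptyset$ for all $r\in\mathbb N$. Let $P_k(n)$ be the number of such scenarios.

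Consider any procedure which, in each step, selects at most $k$ variables and derives a logical consequence of the constraints known among them. By induction, a constraint derived in step $r$ holds for all members of $H_{kr}$ defined on its variables. So no such procedure refutes a surviving scenario, whatever relations it uses for its intermediate results.

**Proposition 3.** *We have $N_\infty(n)\le P_k(n)\le N_k(n)$ and $N_\infty(n)=2^{\Theta(n\log n)}$.*

**Proof.** The restrictions of a solution to at most $k$ variables belong to every $H_r$. If $H_k\ne\emptyset$, the empty assignment can be extended step by step to any $k$ variables. This gives the inequalities.

A consistent scenario is determined by the signs of $O(n^2)$ quadratic polynomials in the $4n$ coordinates of a solution. Any $m\ge l$ real polynomials of bounded degree in $l$ variables take at most $(O(m/l))^l$ sign vectors in $\{+,0,-\}^m$ [19]. This gives the upper bound. Disjoint dipoles on a common line give $n!$ consistent scenarios. ∎

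## 3 Counting Algebraically Closed Scenarios

We first condense the crossing part of the composition table into one rule. We then determine how much freedom this rule leaves.

### 3.1 Three Crossing Lines

Let crossing relations be given between three variables, taken in the cyclic order $(A,B,C)$. The *vote* of $A$ is
$$\operatorname{sgn}(x_{AB}-x_{AC})\,\epsilon_{AB}\,\epsilon_{AC}\in\{+1,0,-1\},$$
except that $A$ *abstains* if $x_{AB}=x_{AC}$ is odd. The votes of $B$ and $C$ are obtained by cyclic permutation.

**Lemma 4.** *The three relations are consistent if and only if all votes cast agree.*

**Proof.** Write the carrier of $A$ as $\det(d_A,z)=c_A$, and put $D_{AB}=\det(d_A,d_B)$. Let $\mathbf s_A+t_{AB}d_A$ be its intersection with the carrier of $B$. Then $t_{AB}=(\det(d_B,\mathbf s_A)-c_B)/D_{AB}$. The identity $D_{BC}d_A+D_{CA}d_B+D_{AB}d_C=0$ gives
$$(t_{AB}-t_{AC})D_{AB}D_{AC}=c_AD_{BC}+c_BD_{CA}+c_CD_{AB}.$$
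The right side is cyclically symmetric, and every vote cast equals its sign.

Conversely, any three signs $\epsilon$ are realized by three directions. Choose $c_A,c_B,c_C$ so that the right side has the sign of the common vote, or arbitrarily if all abstain. On each carrier, the two intersection points are then ordered compatibly with their prescribed positions. The endpoints can therefore be placed as required. ∎

**Proposition 5.** $N_3(n)\ge50^{n^2/6-O(n)}$.

**Proof.** Split the variables into three almost equal classes $V_r$, $r\in\mathbb Z/3$. Within a class, let $x_{ij}=x_{ji}=1$ and choose the sign freely. For $i\in V_r$ and $j\in V_{r+1}$, let $\epsilon_{ij}=+1$ and $x_{ji}=1$, and choose $x_{ij}$ freely.

A variable of a triple can vote only if the triple meets the next class. So two votes occur only in two situations. If $i,i'\in V_r$ and $j\in V_{r+1}$, all votes in $(i,i',j)$ equal $-\epsilon_{ii'}$. In a triple from $V_0\times V_1\times V_2$, all votes equal $-1$. Hence all $5^{n^2/3-O(n)}2^{n^2/6-O(n)}$ choices are algebraically closed. ∎

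### 3.2 Palettes

For the upper bound we use regularity, following Erdős, Frankl and Rödl [6]. The regularity lemma for edge colourings [13] states that an equipartition of a coloured complete graph can be refined to an equipartition in which all but a $\gamma$-fraction of the pairs of parts are $\gamma$-regular in every colour. The number of parts is bounded in terms of $\gamma$, the number of colours and the initial number of parts.

Fix a small $\delta>0$ and a much smaller $\gamma>0$. Given an algebraically closed scenario, colour each pair $i<j$ by its relation. Refine a partition into $\lceil1/\delta\rceil$ intervals, and call the resulting parts *clusters*. Discard the pairs of clusters that are irregular or lie in the same interval. For each remaining pair, the *palette* $S_{IJ}$ is the set of relations that have density at least $\delta$ from $I$ to $J$.

Call a remaining pair *heavy* if $|S_{IJ}|\ge3$. A *clique* is a set of clusters whose pairs are all heavy. For a clique of at most eight clusters, regularity has two standard consequences.

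- **(R1)** Any three relations chosen from the three palettes of a triangle occur on a triple of variables. They are therefore consistent.
- **(R2)** Each cluster $J$ contains two variables $j,j'$, its *twins*, with the following property. For every other cluster $I$ of the clique and all $a,b\in S_{IJ}$, some $i\in I$ has relation $a$ to $j$ and relation $b$ to $j'$.

In fact, all but an $O(\gamma)$-fraction of the pairs in $J$ qualify as twins. In the next two lemmas we fix such a clique and its twins.

**Lemma 6.** *All palettes of the clique consist of crossing relations. Each pair of clusters can be oriented as $I\to J$ so that $x_{IJ}$ takes at least two values on $S_{IJ}$, while $x_{JI}$ is a constant $c_J$ depending only on $J$. At most one value of $x_{IJ}$ occurs with both signs.*

**Proof.** Suppose $a\in S_{IJ}$ is not crossing. By (R2) for $(a,a)$, the twins $j,j'$ point in the same direction. Thus all members of $S_{IJ}$ have the same qualitative angle as $a$. If none is collinear, there are at most two members. If one is collinear, then so are the twins, and hence so are all members. Two distinct members $a,b$ would then differ in the comparison of an endpoint of $i$ with an endpoint of $j$, say $\mathbf s_j$. The pairs $(a,b)$ and $(b,a)$ would force opposite strict orders on $\mathbf s_j,\mathbf s_{j'}$. Both cases contradict $|S_{IJ}|\ge3$.

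So all members are crossing, and two of them, $a_0$ and $b_0$, have the same sign. After interchanging $I$ and $J$ if necessary, they differ in $x_{IJ}$. The twins of $J$ must be crossing. Otherwise $(a_0,b_0)$ and $(b_0,a_0)$ would give lines that cross two parallel carriers from the same side in opposite orders.

Let $(\eta,u,u')$ be the relation of the twins. For members $a=(\epsilon,x,y)$ and $b=(\epsilon',x',y')$, the votes in $(i,j,j')$ are
$$\operatorname{sgn}(x-x')\,\epsilon\epsilon',\qquad\operatorname{sgn}(y-u)\,\epsilon\eta,\qquad\operatorname{sgn}(y'-u')\,\epsilon'\eta.\tag{1}$$
If $x\ne x'$, interchanging $a$ and $b$ reverses the first vote. For $a_0,b_0$ this gives $u\le y\le u'\le y'\le u$, or the same chain with $\ge$. Hence $u=u'$, and we call this value $c_J$. Every member differs in $x_{IJ}$ from $a_0$ or from $b_0$. Pairing it with that one in both orders shows that it has $x_{JI}=c_J$.

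For the last claim, consider the twins of $I$. If they are not crossing, (R2) shows that the sign is constant on $S_{IJ}$. Otherwise let their positions be $v,v'$, and apply (1) with the roles of $I$ and $J$ interchanged. If the values $x,x'$, possibly equal, both occur with both signs, then $x=v$ or $x'=v'$. From two distinct such values we could choose $x\ne v$ and $x'\ne v'$, a contradiction. ∎

**Lemma 7.** *The orientation of the clique has the following properties.*

1. *Every palette has at most 6 members, and at most 5 if its arrow lies on a directed triangle.*
2. *If at least two arrows leave $I$, each of their palettes has at most 4 members.*
3. *At most three arrows leave $I$, and their heads do not form a directed triangle.*

**Proof.** (1) The first bound follows from Lemma 6. If $I\to J\to L\to I$, fix relations with $x_{JL}\ne c_J$ and $x_{LI}\ne c_L$. Then $J$ and $L$ cast nonzero votes. The vote of $L$ is fixed, and that of $J$ is a fixed multiple of $\epsilon_{IJ}$. By (R1), $\epsilon_{IJ}$ is constant.

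(2) Let $I\to J$, $I\to L$ and $J\to L$. Fix a relation with $x_{JL}\ne c_J$. The vote of $J$ is $\theta\epsilon_{IJ}$ for a fixed $\theta=\pm1$. Hence all choices from $S_{IJ}$ and $S_{IL}$ satisfy
$$\operatorname{sgn}(x_{IJ}-x_{IL})\,\epsilon_{IL}=\theta\quad\text{unless }x_{IJ}=x_{IL}\text{ is odd.}$$
Let $\alpha<\beta$ be the extreme values of $x_{IJ}$. The condition shows that $x_{IL}$ determines $\epsilon_{IL}$, so $x_{IL}$ takes at least three values. None of them lies strictly between $\alpha$ and $\beta$, and none is an even number in $[\alpha,\beta]$. This interval contains an even number, so $|S_{IL}|\le4$. It cannot contain both 2 and 4, for then $x_{IL}$ would avoid 2, 3 and 4. Thus the values of $x_{IJ}$ lie in $\{1,2,3\}$ or in $\{3,4,5\}$, and $|S_{IJ}|\le4$.

(3) Call $J$ *low* or *high* according to this alternative. Every out-neighbour of $I$ with an arrow to another out-neighbour is low or high. If $J\to L$ were both low, $x_{IL}$ would take three values in $\{1,2,3\}$ while avoiding 2. So at most one is low, and likewise at most one is high. At most one out-neighbour has no arrow to another. Both claims follow. ∎

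An orientation of the complete graph on eight vertices has a vertex of out-degree at least four. So there is no clique of size eight, and the lemmas apply to all cliques.

### 3.3 The Asymptotic Count

**Theorem 8.** *The number of algebraically closed $\mathcal{DRA}_{fp}$ scenarios on $n$ variables is $50^{n^2/6+o(n^2)}$.*

**Proof.** By Proposition 5, only the upper bound remains. The clusters and palettes can be specified with $O_\delta(n)$ bits. Only $O(\delta n^2)$ pairs of variables carry a relation not covered by a palette. These pairs and their relations cost $O(\delta\log(1/\delta))\,n^2$ bits.

Put $w_{IJ}=\log(|S_{IJ}|/2)$ for heavy pairs, and $w_{IJ}=0$ otherwise. Let $\lambda$ be the maximum of $\sum_{I\ne J}w_{IJ}z_Iz_J$ over probability vectors $z$, the sum being over ordered pairs. The remaining relations cost at most $(1+\lambda)n^2/2$ bits. With $\omega=\log(5/2)$ we have $(1+2\omega/3)/2=(\log50)/6$. So it suffices to prove $\lambda\le2\omega/3=0.881\ldots$

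As in the theorem of Motzkin and Straus [18], the maximum is attained on a clique, since the form is linear under shifts of mass within a pair that is not heavy. Suppose that all weights above 1 lie inside a subset $Z$ of the clique, that the maximum for $Z$ alone is $\lambda_Z<1$, and that $r$ clusters of the clique lie outside $Z$. If $Z$ has mass $\zeta$, the Cauchy–Schwarz inequality gives
$$\lambda\le1-(1-\lambda_Z)\zeta^2-\sum_{I\notin Z}z_I^2\le1-\Big(\frac1{1-\lambda_Z}+r\Big)^{-1}.$$
If the bracket is at most 8, then $\lambda\le7/8$ and we are done.

Call an arrow *big* if its weight exceeds 1. By Lemma 7, its tail has out-degree one. If there is no big arrow, then $\lambda\le6/7$.

Suppose that a big arrow $I\to J$ has a head of out-degree zero. Every other cluster points to both $I$ and $J$, so it has no big arrow and at most one further outgoing arrow. With $Z=\{I,J\}$ we get $r\le3$ and $\lambda_Z\le(\log3)/2<4/5$, as required.

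Otherwise every big arrow lies on a directed triangle and has weight at most $\omega<4/3$. Three cases remain.

- There is one big arrow. Let $Z$ consist of its ends. Then $\lambda_Z<2/3$ and $r\le5$.
- There are two. One of them joins the two tails, so they form a path on a set $Z$ of three clusters. If the ends of the path carry mass $b$, the form on $Z$ is at most $\frac83b(1-b)+\frac12b^2\le\frac{32}{39}<\frac56$. The size $m$ of the clique satisfies $\binom m2\le2+3(m-2)$, so $r\le2$.
- There are at least three. Three tails form a directed triangle. Any further cluster would point to all of them, contrary to Lemma 7(3). So the clique is this triangle, and $\lambda\le2\omega/3$.

Letting $\delta\to0$ completes the proof. ∎

## 4 The Effect of a Fourth Variable

We now show that 4-closure reduces the exponent from $n^2$ to $n^{4/3}$. We first encode a 4-closed scenario by two restricted matrices, and then count these matrices.

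### 4.1 From Scenarios to Matrices

**Definition 9.** A 0/1 matrix is *diagonal-free* if no two rows and two columns, taken in their order, form $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$. Let $F(h,n)$ be the number of diagonal-free $h\times n$ matrices.

The function $F$ is symmetric. It is non-decreasing, because the last row or column can be repeated.

**Proposition 10.** $N_4(n)\le2^{O(n\log n)}F(2n,2n)^2$.

**Proof.** Reversing a dipole permutes the base relations and preserves 4-closure. At a cost of $n$ bits, we may therefore assume that the angle from variable 1 to every other variable is positive or parallel. The solutions on the sets $\{1,i,j,l\}$ show that no pair is anti-parallel and that "positive or parallel" is a total preorder. Renumber the variables along this preorder. In any solution of a sub-scenario containing $i<j<l$, we then have
$$d_j\text{ is a non-negative combination of }d_i\text{ and }d_l.\tag{2}$$

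Form two matrices, with a row for each variable $i$ and a column for each of the $2n$ endpoints $p$. In the first, the entry is 1 if $p$ is left of $i$. In the second, it is 1 if $p$ is not right of $i$. Let $M$ be either matrix. Then $M_{ip}>M_{iq}$ implies $\det(d_i,p-q)>0$ in every solution containing the variables concerned.

We claim that there are no $i<j<l$ and $p,q$ with
$$M_{ip}>M_{iq},\qquad M_{jp}<M_{jq},\qquad M_{lp}>M_{lq}.\tag{3}$$
Suppose otherwise, and let $p$ and $q$ belong to the variables $b$ and $c$. The scenario fixes the sign of $\det(d_b,p-q)$, since it records on which side of $b$ the point $q$ lies.

- If this sign is non-negative, then $b\ne j$. Take the triple $(b,j,l)$ if $b<j$, and $(i,j,b)$ if $b>j$.
- If it is negative, then $b\ne i,l$. Take whichever of $(b,i,j)$, $(i,b,l)$, $(j,l,b)$ is increasing.

The chosen triple together with $c$ has a solution. In it, the three signs of $\det(\,\cdot\,,p-q)$ contradict (2). This proves the claim.

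The absence of (3) is the ABA-free property of Keszegh and Pálvölgyi [10]. Sorting the columns lexicographically makes $M$ diagonal-free. Indeed, a forbidden submatrix, preceded by the first row in which its two columns differ, would give (3). The two sorting permutations cost $O(n\log n)$ bits.

The matrices and the preorder determine the relations of all non-collinear pairs. By 3-closure, collinearity is an equivalence relation, and the endpoints in each class are totally preordered along the common direction. Their ranks cost $O(n\log n)$ bits and determine the remaining relations. ∎

### 4.2 Counting the Matrices

For this auxiliary count we adapt the two-dimensional fractional cascading of Chan and Zheng [4], which compares $n$ points with $n$ lines in expected time $O(n^{4/3})$. Our matrices need not come from straight lines, so we give a combinatorial version. Lemma 12 includes a coding of pseudoline arrangements of the kind used by Knuth [11]. Lemma 13 follows Matoušek's construction of cuttings from levels [15].

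A *sweep* of a finite ordered set $Q$ is a sequence of arrangements of $Q$ that starts with the increasing one. Each step exchanges two entries that stand in increasing order in adjacent positions $r,r+1$. We call this an exchange *at $r$*. Any two elements are exchanged at most once.

**Lemma 11.** *Let $Z_i$ be the set of columns in which row $i$ of a 0/1 matrix is zero. The matrix is diagonal-free if and only if there are a sweep of the columns and times $t_1\le t_2\le\cdots$ such that $Z_i$ is a prefix of the arrangement at time $t_i$.*

**Proof.** Given such a sweep, a forbidden submatrix in rows $i<j$ and columns $a<b$ would put $b$ before $a$ at time $t_i$, and $a$ before $b$ at time $t_j$. This is impossible.

Conversely, treat the rows in order. While $Z_j$ is not a prefix, some $b\notin Z_j$ immediately precedes some $a\in Z_j$, and we exchange them. If $b>a$, they were already exchanged for an earlier row $i$ with $b\in Z_i$ and $a\notin Z_i$. This gives a forbidden submatrix. So all exchanges are legal. ∎

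Fix such a sweep and a set $R\subseteq Q$ of columns. Let $g_i$ be the length of the longest final segment of the prefix $Z_i$, at time $t_i$, that avoids $R$.

**Lemma 12.** *Given the columns in $R$, a diagonal-free $h\times s$ matrix has a self-delimiting description of $O(s^2+h+\sum_ig_i)$ bits.*

**Proof.** A *flag* is a pair $(Y,a)$ such that, at some time, $Y$ is a prefix with last entry $a$. An exchange creates two flags, so there are at most $s^2$.

We first describe the set of flags. Let $r_1,\dots,r_L$ be the positions of the exchanges. If $r_{t+1}\ge r_t+2$, these two exchanges can be interchanged without altering the set of flags. This increases the sequence lexicographically, so we may assume $r_{t+1}\le r_t+1$ throughout. Writing $L$, $r_1$ and the numbers $r_t+1-r_{t+1}$ in unary takes $O(s^2)$ bits. For the rest of the proof we return to the original sweep.

From the set of flags, the decoder forms two kinds of lists.

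- For $\emptyset\ne X\subseteq R$, the list $\Lambda(X)$ contains the flags $(Y,a)$ with $a\in R$ and $Y\cap R=X$. They are sorted by decreasing $a$, and for equal $a$ by increasing size of $Y\mathbin{\triangle}\{b:b\le a\}$.
- For $Y\subseteq Q$, the list $\Lambda'(Y)$ contains the flags $(Y\cup\{a\},a)$ with $a\notin Y$, sorted by increasing $a$.

The lists have total length at most $2s^2$. Each is in chronological order. If the last element of $X$ changes from $a$ to $a'$, then $a$ has overtaken $a'$, so $a'<a$. For fixed $a$, the symmetric difference is the set of elements exchanged with $a$ so far, which only grows. If the element following $Y$ changes from $a$ to $a'$, then $a'$ has overtaken $a$, so $a<a'$.

The decoder keeps a pointer in each list and treats the rows in order. For row $i$ it knows $X=Z_i\cap R$. The shortest prefix containing $X$ at time $t_i$ is found in $\Lambda(X)$, or is empty if $X$ is. From there, $Z_i$ is reached by $g_i$ steps in lists of the second kind. We write $g_i$ and all pointer advances in unary. Pointers never move backwards, so this takes $O(h+\sum_ig_i+s^2)$ bits. ∎

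**Lemma 13.** *Let $s=\lceil n^{1/3}\rceil$ and $q=s^2$. The columns of a diagonal-free $h\times n$ matrix with $h\le n$ can be partitioned into $O(q)$ blocks of size at most $s$, and four auxiliary columns per block can be inserted, so that the matrix stays diagonal-free and the following holds for each block. All but at most $5q$ rows are constant on the four auxiliary columns, and each such row takes that same value throughout the block.*

**Proof.** Apply Lemma 11 to the transpose. We get a sweep of the rows in which the zero set $Z_a$ of column $a$ is a prefix at time $t_a$. Let $T_r(t)$ be the prefix of length $r$ at time $t$. It is empty for $r\le0$ and contains all rows for $r\ge h$. It changes only through exchanges at $r$, each of which replaces one element.

Choose a residue class modulo $q$ whose positions carry at most $n^2/q$ exchanges. For $r$ in this class, group together the columns with $r\le|Z_a|<r+q$. Call the exchanges at $r-q$ and $r+2q$ *relevant* to this group. Split the group greedily, in order of time, into blocks that have at most $s$ columns and at most $q$ relevant exchanges between their first and last times. Each exchange is relevant to at most two groups. So the number of blocks is at most $(n/q+2)+n/s+2n^2/q^2=O(q)$.

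For a block with first time $t$ and last time $t'$, insert at these times the columns with zero sets
$$X=T_{r-q}(t),\quad X'=T_{r-q}(t'),\quad Y=T_{r+2q}(t),\quad Y'=T_{r+2q}(t').$$
By Lemma 11 the matrix stays diagonal-free. The rows that are not constant on these columns form the set $(Y\cup Y')\setminus(X\cap X')$, of size at most $5q$.

Let $a$ be a column of the block. If $i\in X\cap X'$, every row preceding $i$ at time $t_a$ precedes it at time $t$ or $t'$, and so lies in $X\cup X'$. Since $|X\cup X'|\le r\le|Z_a|$, we get $i\in Z_a$. If $i\notin Y\cup Y'$, all rows in $Y\cap Y'$ precede $i$ at time $t_a$. There are at least $r+q>|Z_a|$ of them, so $i\notin Z_a$. ∎

**Proposition 14.** $F(n,n)=2^{O(n^{4/3})}$.

**Proof.** Let $n$ be large, $h\le n$ and $n'=\lfloor2n/3\rfloor$. Apply Lemma 13 to a diagonal-free $h\times n$ matrix. For each block, fix a sweep for the submatrix formed by the block and its at most $5q$ exceptional rows.

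Put each original column into $R$ independently with probability $1/2$. Each of the $O(q^2)$ numbers $g_i$ has expectation at most 1. So there is a choice with $|R|\le0.6n$ for which they sum to $O(q^2)$.

The columns in $R$ and the auxiliary columns form a diagonal-free matrix with at most $n'$ columns. Suppose this matrix is known. The set $R$, the blocks and the roles of the known columns cost $O(n\log n)$ bits. They determine the exceptional rows of each block and the entries of all its other rows. By Lemma 12, the remaining entries cost $O(q^2)=O(n^{4/3})$ bits in total.

Hence $F(h,n)\le2^{O(n^{4/3})}F(h,n')$. By symmetry, $F(n,n)\le2^{O(n^{4/3})}F(n',n')$. Iteration gives a geometric series in the exponent. ∎

**Theorem 15.** *For all $k\ge4$, we have $P_k(n)\le N_k(n)\le2^{O(n^{4/3})}$, with an absolute constant.*

**Proof.** Combine $N_k(n)\le N_4(n)$ with Propositions 3, 10 and 14. ∎

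## 5 The Limits of Local Reasoning

For the lower bounds we construct scenarios with many independent left/right choices, none of which local reasoning can refute.

### 5.1 Scenarios from Incidences

A *configuration* is a finite set of points and lines in $\mathbb R^2$. We regard it as a bipartite graph whose edges are the incidences. A vertex of a set $W$ is *thin* in $W$ if it has at most two neighbours in $W$.

Let a configuration with $n$ vertices and $E$ edges be given. After a projective transformation, no line is vertical and no two lines are parallel. A point has coordinates $(x,y)$, and the line $y=ax+b$ has coordinates $(a,b)$.

Represent each line by a dipole on it that points to the right, and each point by a dipole that starts there. Choose the carriers of the point dipoles generically, and then the remaining endpoints. In this *base position*, no two carriers are parallel. An endpoint lies on the carrier of another dipole only when this is an incidence of the configuration.

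For a map $\sigma$ from the edges to $\{+1,-1\}$, define a scenario $\Sigma_\sigma$ as follows. All angles and endpoint positions are those of the base position, except at the incidences. For an incidence $(p,\ell)$, the point $p$ is left of the dipole of $\ell$ if $\sigma(p,\ell)=+1$, and right of it otherwise. Each pair receives a base relation, as a small displacement of $p$ shows. We obtain $2^E$ distinct scenarios.

**Definition 16.** A *perturbation* of a vertex set $W$ assigns to its vertices coordinates that are rational functions of $t$. They must be defined at $t=0$, take the base values there, and satisfy
$$y_p-a_\ell x_p-b_\ell=\sigma(p,\ell)\,t$$
for every edge $(p,\ell)$ inside $W$.

We move the dipoles along with the coordinates. A point dipole keeps its end point, and a line dipole keeps the abscissae of both endpoints. For all sufficiently small $t>0$, a perturbation of $W$ then gives a solution of the restriction of $\Sigma_\sigma$ to $W$.

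**Lemma 17.** *If $z\notin W$ has at most two neighbours in $W$, every perturbation of $W$ extends to $W\cup\{z\}$.*

**Proof.** The new equations are linear in the coordinates of $z$. With two neighbours, the system is nonsingular at $t=0$: distinct lines have distinct slopes, and distinct points on a line have distinct abscissae. Its solution is rational in $t$ and takes the base value at 0. With one neighbour, keep the first coordinate of $z$ and solve for the second. With none, keep both. ∎

We apply this to the grid $G_m$ of Elekes [5]. Its points are the integer pairs with $1\le x\le m$ and $1\le y\le2m^2$. Its lines have integer coordinates with $1\le a\le m$ and $1\le b\le m^2$. It has $3m^3$ vertices, $m^4$ edges and maximum degree $m$.

**Theorem 18.** *For $4\le k\le17$, we have $N_k(n)=2^{\Theta(n^{4/3})}$.*

**Proof.** We claim that every nonempty set $W$ of at most 17 vertices of a configuration has a thin vertex. Suppose not. Then $W$ has at most eight points or at most eight lines. We treat the first case, the second being symmetric.

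A point on $d\ge3$ lines of $W$ is joined to at least $2d$ other points. So every point is on exactly three lines, and there are seven or eight points. If a line contained four points, each of them would be joined to all other points. A point off this line would then be on four lines. Hence every line has exactly three points, and $W$ is a $(7_3)$ or $(8_3)$ configuration. Neither exists in the real plane [9]. This proves the claim.

By induction and Lemma 17, every such $W$ has a perturbation. So all $\Sigma_\sigma$ are 17-closed. Take $G_m$ with $m=\lfloor(n/3)^{1/3}\rfloor$, and add isolated points to reach $n$ vertices. This gives $N_{17}(n)\ge2^{m^4}$. The upper bound is Theorem 15. ∎

### 5.2 Surviving Propagation

The configuration of Pappus has 18 vertices and no thin vertex, so the last argument stops there. Propagation can also combine information from far more than $k$ variables. The following condition deals with both difficulties. The closure argument based on it is in the style of pebble-game lower bounds for sparse formulas [1].

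**Definition 19.** Let $k\le K$. A configuration is *$(k,K)$-sparse* if

- **(S1)** every nonempty set of at most $2K$ vertices has a thin vertex, and
- **(S2)** every set $W$ with $K<|W|\le2K$ has more than $k$ thin vertices.

**Lemma 20.** *For a $(k,K)$-sparse configuration, every scenario $\Sigma_\sigma$ survives $k$-propagation.*

**Proof.** Let $|U|\le k$. Call $W\supseteq U$ *anchored at $U$* if $|W|\le K$ and all thin vertices of $W$ lie in $U$. The set $U$ itself is anchored at $U$.

Suppose $U\subseteq U'$ and $|U'|\le k$, and let $W$ and $W'$ be anchored at $U$ and $U'$ respectively. Then $W\cup W'$ has at most $2K$ vertices, and its thin vertices lie in $U'$. By (S2) it is anchored at $U'$. Consequently there is a largest set $\overline U$ anchored at $U$, and $\overline U\subseteq\overline{U'}$. By (S1), $\overline\emptyset=\emptyset$.

Every perturbation of $\overline U$ extends to $\overline{U'}$. Indeed, a set $W$ with $\overline U\subsetneq W\subseteq\overline{U'}$ is not anchored at $U$, so it has a thin vertex outside $U$. This vertex is not in $\overline U$, because every vertex of $\overline U\setminus U$ has at least three neighbours in $\overline U$. We can therefore pass from $\overline{U'}$ to $\overline U$ by deleting thin vertices, and then restore them in reverse order by Lemma 17.

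Call a perturbation of $U$ *good* if it extends to $\overline U$. The empty perturbation is good, and restrictions of good perturbations are good. If $|U|<k$, a good perturbation of $U$ has a good extension to $U\cup\{z\}$ for every $z$.

We show by induction on $r$ that every good perturbation gives a member of $H_r$ for all sufficiently small $t>0$. This holds for $r=0$. Membership in $H_{r+1}$ requires finitely many extensions of restrictions. Each is supplied by a good perturbation, which gives a member of $H_r$ for small $t$. Hence no $H_r$ is empty. ∎

### 5.3 Sparse Configurations with Many Incidences

We obtain sparse configurations by sampling the grid. Suk and Tomon [21] and Balko and Frankl [2] thin out grids to exclude particular subconfigurations. Here we must exclude all small subgraphs with few thin vertices at once. The next lemma counts them uniformly.

**Lemma 21.** *There is a function $\tau=\tau(m)=m^{o(1)}$ such that, for all $v$ and $j$, the number of connected sets of $v$ vertices of $G_m$ with at most $j$ thin vertices is at most*
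$$(3v^2\tau)^v\,m^{3+j+v/2}.$$
*The number of those with no thin vertex is at most $(3v^2\tau)^v\,m^{1+v/2}$.*

**Proof.** Consider a path $p,\ell',p',\ell$ on four distinct vertices, where $p=(x,y)$ and $\ell=(a,b)$. If $\ell'$ has slope $a'$ and $p'$ has abscissa $x'$, then
$$y-ax-b=(a'-a)(x-x').$$
Both factors are nonzero integers of absolute value at most $m$. Given $p$ and $\ell$, they determine the path. By the divisor bound, there are at most $\tau=m^{o(1)}$ such paths between any $p$ and $\ell$.

Let $W$ be one of the sets to be counted. Grow a set $S\subseteq W$ from a single vertex, always using the first applicable move:

1. Add a vertex of $W\setminus S$ with at least two neighbours in $S$.
2. Add two adjacent vertices of $W\setminus S$ that both have a neighbour in $S$.
3. Add any vertex of $W\setminus S$ with a neighbour in $S$.

Once the type of move and at most two neighbours in $S$ are specified, there are at most $1$, $\tau$ and $m$ possibilities respectively. If the third move is used at most $c$ times, the number of resulting sets is therefore at most $3m^3(3v^2\tau)^{v-1}m^c$.

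To bound $c$, let $D$ consist of $S$ and its neighbours in $W$. When the third move is used, the first two are inapplicable. So the added vertex has exactly one neighbour in $S$, and all its other neighbours in $W$ lie outside $D$. Unless it is thin, $D$ grows by at least two. Hence $c\le j+v/2$. If there is no thin vertex, $D$ starts with at least four elements, and $c\le v/2-2$. ∎

**Theorem 22.** *For every $\varepsilon>0$ there is $c>0$ such that, for all sufficiently large $n$ and all $k\le n^c$,*
$$N_k(n)\ge P_k(n)\ge2^{n^{6/5-\varepsilon}}.$$

**Proof.** Choose $0<\delta<1/10$ with $(3-2\delta)/(5/2-\delta)>6/5-\varepsilon$. Let $m$ be the largest integer with $4m^{5/2-\delta}\le n$, and put
$$k_0=\lfloor m^{\delta/11}\rfloor,\qquad K=k_0\lceil2(k_0+5)/\delta\rceil.$$
For large $m$ we have $2K\le m^{\delta/5}$, and hence $3v^2\tau\le m^{\delta/2}$ for all $v\le2K$.

Keep each vertex of $G_m$ independently with probability $\rho=m^{-1/2-\delta}$. With probability tending to one, all of the following hold.

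- At most $4m^{5/2-\delta}$ vertices are kept, the mean being $3m^{5/2-\delta}$.
- The number of edges kept is $(1+o(1))m^{3-2\delta}$. Its mean is $m^4\rho^2$, and its variance is at most $m^4\rho^2+2m^5\rho^3=o(m^8\rho^4)$.
- No connected set of $v$ vertices with $K/k_0\le v\le2K$ and at most $k_0$ thin vertices is kept. By Lemma 21, the expected number is at most $\sum_{v\ge K/k_0}m^{3+k_0-\delta v/2}=O(m^{-2})$.
- At most $m$ connected sets with at most $2K$ vertices and no thin vertex are kept. The expected number is at most $\sum_{v\ge1}m^{1-\delta v/2}=o(m)$.

Fix such a sample, and delete one vertex from each set of the last kind. This removes at most $m^2$ edges and establishes (S1). Add isolated points to reach $n$ vertices.

To check (S2), let $W$ have at most $2K$ vertices, of which at most $k_0$ are thin. By (S1) each component of $W$ has a thin vertex, so there are at most $k_0$ components. Each has fewer than $K/k_0$ vertices. Hence $|W|<K$.

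The configuration is thus $(k,K)$-sparse for every $k\le k_0$. For large $n$, it has at least $n^{6/5-\varepsilon}$ edges, and $k_0\ge n^{\delta/40}$. Lemma 20 completes the proof. ∎

## 6 An Application: The Value of Parallelism

In the experiments of [16], parallelism exposed about 2.5% of the sampled scenarios that $\mathcal{DRA}_f$ had accepted. Our counts allow a different comparison of the two calculi, in which every scenario has equal weight and $n$ tends to infinity.

**Proposition 23.** *On $n$ variables, $\mathcal{DRA}_f$ has at least $2^{n(n-1)}$ algebraically closed scenarios and at least $2^{\lfloor n^2/4\rfloor}$ scenarios that are 6-closed.*

**Proof.** For each ordered pair $(i,j)$, choose whether $j$ lies entirely left or entirely right of $i$. This defines a scenario in the relations llll, llrr, rrll and rrrr. Through each corner of a triangle there is an oriented line that has the other two corners on prescribed sides. Short dipoles on these lines show that all $2^{n(n-1)}$ scenarios are 3-closed.

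Now split the variables into almost equal classes $\{A_i\}$ and $\{B_j\}$, and let $\sigma$ be a $\pm1$ matrix. Put $B_j$ right of $A_i$ when $\sigma_{ij}=+1$, and choose "left" for all other ordered pairs. We show that this scenario is 6-closed.

A submatrix with at most six rows and columns in total can be written as $\sigma_{ij}=\operatorname{sgn}\langle u_i,w_j\rangle$ with $u_i,w_j\in\mathbb R^2$. This is immediate if it has at most two rows or at most two columns. Otherwise it is $3\times3$, and its columns miss one of the four antipodal pairs $\pm c$ in $\{\pm1\}^3$. Take three vectors at mutual angles of $120^\circ$, and multiply them by $c_1,c_2,c_3$ to obtain the $u_i$. Every column other than $\pm c$ is then realized by a suitable $w_j$.

We may assume that the $u_i,w_j$ are distinct unit vectors. Place $A_i$ at $u_i$, tangent to the unit circle. Place $B_j$ at $Rw_j$, tangent to the concentric circle of radius $R$. Orient all dipoles counterclockwise. For large $R$ and short dipoles, this is a solution. ∎

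**Corollary 24.** *For large $n$, at most a fraction $2^{-n^2/20}$ of the algebraically closed $\mathcal{DRA}_f$ scenarios can be refined to an algebraically closed $\mathcal{DRA}_{fp}$ scenario. At most a fraction $2^{-n^2/4+O(n^{4/3})}$ of the 6-closed $\mathcal{DRA}_f$ scenarios can be refined to a 4-closed $\mathcal{DRA}_{fp}$ scenario.*

**Proof.** Distinct scenarios have distinct refinements. Compare Proposition 23 with Theorems 8 and 15, and note that $(\log50)/6<0.95$. ∎

## 7 Summary and Conclusion

We have measured local reasoning about dipoles by the number of scenarios it accepts. Despite strong composition, algebraic closure in $\mathcal{DRA}_{fp}$ accepts $50^{n^2/6+o(n^2)}$ scenarios, of which only $2^{O(n\log n)}$ are consistent. A table for four dipoles lowers the exponent to $\Theta(n^{4/3})$. This drop relies on the qualitative angle, since in $\mathcal{DRA}_f$ the exponent is still quadratic with a table for six dipoles.

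Beyond four variables the possible gain is limited. Tables for up to 17 dipoles change the exponent by at most a constant factor. Propagation on a sufficiently small power of $n$ variables cannot bring it below $n^{6/5-\varepsilon}$, whatever relations are derived. Under each of these methods, almost every accepted scenario is inconsistent. These are statements about all scenarios with equal weight, and they make no claim about inputs that come from actual observations.

The correct power of $n$ remains open between $6/5$ and $4/3$, both for $N_k$ with fixed $k\ge18$ and for $P_k$ with fixed $k\ge4$. By Lemma 17, a bound $N_k(n)\le2^{O(n^\beta)}$ with $\beta<4/3$ would improve the Szemerédi–Trotter exponent for all configurations in which every nonempty set of at most $k$ vertices has a thin vertex.
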